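\documentclass[aps,twocolumn,pra]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence and overshoot of the undiluted maximum-likelihood
algorithm for quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We develop a convergence theory for the undiluted $R\rho R$ algorithm of
quantum tomography. For all tomographically complete data, it converges
monotonically near the maximum of the likelihood, at a rate set by the
ratio of classical to quantum Fisher information. An uncertainty relation
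for this ratio determines when the algorithm can overshoot, so that
dilution accelerates it: in dimension $d$, exactly when the rank $r$ of the
estimate satisfies $3\le r<d$. We also prove three global results. From a
full-rank state, the iteration can approach a two-cycle only if the data
split into orthogonal sectors. For a qubit it converges on all other data.
For the covariant measurement in any dimension, started from the maximally
mixed state, its error in log-likelihood after $k$ steps is at most
$(\log d)/2k$ in the large-sample limit.
\end{abstract}

\maketitle

\section{Introduction.}
Quantum tomography infers a density matrix from measurements on identically
prepared systems. A standard estimate is the maximum-likelihood (MaxLik)
state \cite{hradil97}, which is physical by construction but has to be
computed numerically. Many methods are available, among them projected
gradients \cite{shang}, matrix-exponential updates \cite{lin}, iterated
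Petz maps \cite{murk} and Riemannian trust regions \cite{muller}.

One of the oldest and simplest is the $R\rho R$ algorithm \cite{lnp,mll}.
It has no adjustable parameter, and recent numerical comparisons again
found it very reliable \cite{sidajaya}. However, \v{R}eh\'{a}\v{c}ek,
Hradil, Knill and Lvovsky \cite{rhkl} gave a qubit data set on which it
oscillates between two states. As a remedy they proposed to shorten, or
``dilute'', its steps. On their experimental data, dilution only slowed the
reconstruction. They suggested that it might be needed in low dimensions,
and posed the problem of characterizing when the undiluted iteration
overshoots.

Later analyses mostly concern the diluted algorithm. Gon\c{c}alves
\emph{et al.}\ \cite{goncalves} proved that with an Armijo line search all
its limit points are fixed points. Oberender \cite{oberender} showed that a
fixed point need not maximize the likelihood. For the undiluted algorithm
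we know of no general convergence theorem in the literature, even a local
one.

In this paper we prove that the undiluted algorithm is locally convergent
for all tomographically complete data, and we compute its rate. We answer
the overshoot question for such data, using the criterion suggested in
Ref.~\cite{rhkl}. Overshoot turns out to be impossible in dimensions two
and three, and for pure or full-rank estimates in any dimension. The reason
is an uncertainty relation: if a measurement is nearly optimal for one
parameter, it is nearly blind to another. We then identify the data that
permit a two-cycle, and prove global convergence for qubits and for large
samples from the covariant measurement.

\section{The iterative algorithm and its dilution.}\label{sec:alg}
Let the Hilbert space have dimension $d\ge2$. Let $\Pi_j\ge0$ be the
measurement operators of the outcomes that occurred, and $f_j>0$ their
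relative frequencies. We assume $\sum_j\Pi_j>0$, which can be arranged by
restricting to the support of this sum. With $p_j(\rho)=\Tr\Pi_j\rho$, the
log-likelihood per sample and its gradient are
\begin{equation}
L(\rho)=\sum_jf_j\log p_j(\rho),\quad
R(\rho)=\sum_j\frac{f_j\Pi_j}{p_j(\rho)} .
\end{equation}
We use these formulas for unnormalized $\rho$ as well. We have $R>0$,
$\Tr R\rho=1$ and, by concavity,
\begin{equation}\label{concave}
L(\tau)-L(\rho)\le\Tr[(R(\rho)-\id)\tau]
\end{equation}
for all states $\tau$. A state $\sigma$ maximizes $L$ if and only if
$R(\sigma)\le\id$, and then $R(\sigma)\sigma=\sigma$.

The iteration of Ref.~\cite{rhkl} is $\rho^{(k+1)}=T_t(\rho^{(k)})$, where
\begin{equation}\label{iter}
T_t(\rho)=\frac{M\rho M}{\Tr M\rho M},\quad M=(1-t)\id+tR(\rho),
\end{equation}
and $0<t\le1$. The parameter used there is $\epsilon=t/(1-t)$, and $t=1$ is
the $R\rho R$ algorithm. Note that $T_t$ is itself the $R\rho R$ algorithm
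for \emph{augmented} data, in which $\Pi_j$ has frequency $tf_j$ and the
trivial outcome $\id$ has frequency $1-t$. Augmentation does not change the
MaxLik states.

We call the data \emph{complete} if no traceless Hermitian $H\ne0$ has
$p_j(H)=0$ for all $j$. Then $L$ is strongly concave on states, so the
MaxLik state $\sigma$ is unique and
\begin{equation}\label{strong}
L(\sigma)-L(\rho)\ge c\|\sigma-\rho\|^2
\end{equation}
for some $c>0$. Throughout, $\ip XY=\operatorname{Re}\Tr X^\dag Y$ and
$\|X\|^2=\ip XX$.

The asymptotic error reduction per step is the spectral radius $q(t)$ of
the derivative of $T_t$ at $\sigma$. Reference~\cite{rhkl} takes a minimum
of the iteration count at finite $\epsilon$ as the sign of systematic
overshoot. Accordingly, we say that the algorithm \emph{overshoots} if
$q(t)<q(1)$ for some $t<1$.

\section{Convergence rate and overshoot.}\label{sec:rate}
In this section the data are complete and $R=R(\sigma)$. Let $\sigma$ have
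rank $r$ and eigenvalues $s_1,\dots,s_r>0$, and put $s_a=0$ for $a>r$. In
its eigenbasis write $\sigma=AA^\dag$, with the $d\times r$ matrix
$A=\sum_{a\le r}\sqrt{s_a}\ketbra aa$.

Let $\mathcal H$ be the real space of $d\times r$ matrices $X$ for which
$A^\dag X$ is Hermitian and traceless. The relation $H=XA^\dag+AX^\dag$
identifies $\mathcal H$ with the traceless Hermitian matrices whose block
on $\ker\sigma$ vanishes. The inverse is $X=\Lambda A$, where
$\Lambda_{ab}=H_{ab}/(s_a+s_b)$, and
\begin{equation}\label{bures}
\|X\|^2=\frac12\sum_{a,b}\frac{|H_{ab}|^2}{s_a+s_b}.
\end{equation}
Terms with $s_a+s_b=0$ are always omitted.

The operators $E_j=f_j\Pi_j/p_j(\sigma)$ satisfy $\Tr E_j\sigma=f_j$ and
sum to $R$. Put $E_0=\id-R\ge0$, so that $E_0A=0$. Sums over $j$ do not
include $j=0$. For any $d\times r$ matrix $X$ define
$x_j=\ip A{E_jX}/f_j$ and
\begin{equation}\label{Q}
F(X)=\sum_jf_jx_j^2,\quad Q(X)=F(X)+\tfrac12\ip X{E_0X}.
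\end{equation}
For $X\in\mathcal H$, the quantity $4F(X)$ is the Fisher information of the
outcomes $E_j$ in the direction $H$, and $4\|X\|^2$ is the quantum Fisher
information \cite{bc}. Let $\lmin$ and $\lmax$ be the extreme eigenvalues
of $Q$ on $\mathcal H$. When $R=\id$, they are the worst and best ratios of
the two informations. Completeness gives $\lmin>0$. If $r<d$, let $\mu$ be
the largest eigenvalue of $R$ on $\ker\sigma$. If $r=d$, terms containing
$\mu$ are omitted below.

\begin{theorem}\label{th:local}
Let the data be complete.

(a) There is $\delta>0$ such that, for every $0<t\le1$, the iteration
started at any state with $L>L(\sigma)-\delta$ never decreases the
likelihood and converges to $\sigma$.

(b) The rate is
\begin{equation}\label{rate}
q(t)=\max\{1-2t\lmin,\ 2t\lmax-1,\ (1-t+t\mu)^2\}.
\end{equation}
The algorithm overshoots if and only if
\begin{equation}\label{crit}
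2\lmax-1>\max\{1-2\lmin,\ \mu^2\}.
\end{equation}

(c) There is no overshoot if $r\in\{1,2,d\}$, or if $R(\sigma)=\id$. For
every $d$ and $r$ with $3\le r<d$ there are complete data on which the
algorithm overshoots.
\end{theorem}

We begin with (b). At $\sigma$ we have $M=\id-tE_0$ and $M\sigma=\sigma$.
A perturbation $H$ therefore changes $M\rho M$, to first order, by
\begin{equation}\label{lin}
MHM+t(\delta R\,\sigma+\sigma\,\delta R),\quad
\delta R=-\sum_j\frac{p_j(H)}{p_j(\sigma)}E_j .
\end{equation}
If $H$ corresponds to $X\in\mathcal H$, then $p_j(H)/p_j(\sigma)=2x_j$, and
the expression (\ref{lin}) corresponds to
\begin{equation}
X-2t\Big(\tfrac12E_0X+\sum_jx_jE_jA\Big).
\end{equation}
The bracket lies in $\mathcal H$, because $\sum_jf_jx_j=\ip AX=0$, so
normalization has no effect at this order. The bracket is the self-adjoint
operator of the form $Q$ applied to $X$. Thus $\mathcal H$ is invariant,
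with multipliers $1-2t\lambda$, where $\lambda$ runs over the eigenvalues
of $Q$.

The quotient by $\mathcal H$ is the block of $H$ on $\ker\sigma$. It is
mapped by $H\mapsto MHM$, with spectral radius $(1-t+t\mu)^2$. This proves
Eq.~(\ref{rate}). The middle entry there increases with $t$ and the other
two do not, which gives the criterion (\ref{crit}).

Parts (a) and (c) rest on the following uncertainty relation.

\begin{lemma}\label{lem}
We always have $\lmin\le r(1-\lmax)$. If $R=\id$ or $r\le2$, then
\begin{equation}\label{ur}
\lmin+\lmax\le1 .
\end{equation}
\end{lemma}

For pure states, the trade-off between the directions $X$ and $iX$ is well
known; see, e.g., Ref.~\cite{li}. Related trade-offs for mixed states are
given in Refs.~\cite{gm,lu}. The difficulty with a mixed state is that
$iX$ may leave it unchanged. We use all the directions $iXK$ instead, with
$K$ a Hermitian $r\times r$ matrix.

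Let $X\in\mathcal H$ be a unit eigenvector for $\lmax$. Put
$B_j=E_j^{1/2}A$ and $W_j=E_j^{1/2}(X-x_jA)$. Then $\|B_j\|^2=f_j$, and
expanding the squares gives
\begin{equation}\label{resid}
1-\lmax=\sum_j\|W_j\|^2+\tfrac12\ip X{E_0X}.
\end{equation}
Since $\Tr A^\dag E_jAK$ is real,
\begin{equation}\label{FiX}
F(iXK)=\sum_j\frac{(\operatorname{Im}\Tr B_j^\dag W_jK)^2}{f_j}.
\end{equation}
Let $K_\alpha$ be an orthonormal basis of the Hermitian $r\times r$
matrices. It obeys
$\sum_\alpha(K_\alpha)_{ab}\overline{(K_\alpha)_{ce}}=\delta_{ac}\delta_{be}$.
Hence $\sum_\alpha K_\alpha^2=r\id$ and
$\sum_\alpha|\Tr B_j^\dag W_jK_\alpha|^2=\|B_j^\dag W_j\|^2\le f_j\|W_j\|^2$,
so that
\begin{equation}\label{sumQ}
\sum_\alpha Q(iXK_\alpha)\le\sum_j\|W_j\|^2+\tfrac r2\ip X{E_0X}.
\end{equation}

With $X=\Lambda A$, the direction $iXK_\alpha$ changes the state by
$H_\alpha=i[\Lambda,AK_\alpha A^\dag]$. Let $Y_\alpha\in\mathcal H$
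correspond to $H_\alpha$. The difference $Y_\alpha-iXK_\alpha$ does not
change the state, so it has the form $iAK$ with $K$ Hermitian. Therefore
$Q(Y_\alpha)=Q(iXK_\alpha)$. We claim that
\begin{equation}\label{sumY}
\sum_\alpha\|Y_\alpha\|^2\ge\|X\|^2=1 .
\end{equation}
Put $n_a=\sum_{c\ne a}|\Lambda_{ac}|^2s_c$, so that
$\|X\|^2=\sum_a(s_a\Lambda_{aa}^2+n_a)$. The basis relation gives
\[
\sum_\alpha|(H_\alpha)_{ab}|^2
=s_as_b(\Lambda_{aa}-\Lambda_{bb})^2+s_bn_a+s_an_b .
\]
By Eq.~(\ref{bures}), with $\beta_a=\sum_{b\le r}s_b/(s_a+s_b)$,
\[
\sum_\alpha\|Y_\alpha\|^2
=\frac12\sum_{a\ne b}\frac{s_as_b(\Lambda_{aa}-\Lambda_{bb})^2}{s_a+s_b}
+\sum_a\beta_an_a .
\]
The first term is at least $\sum_as_a\Lambda_{aa}^2$, because
$s_a+s_b\le1$ and $\sum_as_a\Lambda_{aa}=0$. In the second term,
$\beta_a=r\ge1$ for $a>r$. For distinct $a,c\le r$ we have
$\beta_a\ge\frac12+s_c/(s_a+s_c)$, so the total coefficient of
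$|\Lambda_{ac}|^2$ is
\[
s_c\beta_a+s_a\beta_c\ge\frac{s_a+s_c}2+\frac{s_a^2+s_c^2}{s_a+s_c}
\ge s_a+s_c .
\]
The second term is thus at least $\sum_an_a$, which proves
Eq.~(\ref{sumY}).

It follows that $\lmin$ is bounded by the right side of Eq.~(\ref{sumQ}).
Comparison with Eq.~(\ref{resid}) proves the lemma, except for
Eq.~(\ref{ur}) when $r=2$. In that case $A^\dag X$ is a traceless Hermitian
$2\times2$ matrix, so it anticommutes with some Hermitian unitary $K$. Then
$iXK$ is a unit vector in $\mathcal H$, and Eqs.~(\ref{resid}) and
(\ref{FiX}) give $Q(iXK)\le1-\lmax$. This completes the proof of the lemma.

Inequality (\ref{ur}) excludes (\ref{crit}), and $r=d$ forces $R=\id$. This
proves the first half of (c). The overshooting data are constructed in
Appendix~\ref{app:over}.

To prove (a), note that the lemma and $\lmin>0$ give $\lmax<1$. For
$d\times d$ matrices $B$ put $\ell(B)=L(BB^\dag)-\log\|B\|^2$. At
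$B=\rho^{1/2}$ its gradient is $2G$, where $G=(R(\rho)-\id)B$ is orthogonal
to $B$. The iteration is the gradient step $B\mapsto B+tG$, followed by
normalization \cite{shang,oberender}.

At $B=\sigma^{1/2}$, the second derivative of $\ell$ in a direction
$X\perp B$ is $-4Q(X)$, with $B$ replacing $A$ in Eq.~(\ref{Q}). In the
eigenbasis, $B$ is $A$ followed by $d-r$ zero columns. The first $r$
columns of $X$ are an orthogonal sum of an element of $\mathcal H$ and a
matrix $iAK$, and the latter does not affect $Q$. The remaining columns
enter only through $E_0/2\le\id/2$. Hence
\begin{equation}\label{hess}
Q(X)\le\max\{\lmax,\tfrac12\}\,\|X\|^2 .
\end{equation}
Fix $\lambda'<1$ larger than this constant. For $\rho$ near $\sigma$ the
matrix $G$ is small. By continuity, the second derivative of $\ell$ in the
direction $G$ is then at least $-4\lambda'\|G\|^2$ along the whole step.
Taylor's theorem gives
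\begin{equation}\label{ascent}
L(T_t\rho)-L(\rho)\ge2t(1-\lambda')\|G\|^2 .
\end{equation}
By Eq.~(\ref{strong}), for small $\delta$ the set $L>L(\sigma)-\delta$ lies
in this neighborhood and is invariant. Along an orbit in it, $G\to0$.

Every accumulation point $\rho$ therefore obeys $R(\rho)\rho=\rho$. Let $P$
project onto $\ker\rho$. Then $R(\rho)-\id$ is supported on $P$. Since
$R(\sigma)\le\id$ and $R$ is Lipschitz near $\sigma$, we get
$R(\rho)-\id\le C\|\sigma-\rho\|P$. With $s=\min_{a\le r}s_a$ we also have
$s\Tr P\sigma\le\|P\sigma\|^2\le\|\sigma-\rho\|^2$.
Equations (\ref{concave}) and (\ref{strong}) now yield
$cs\|\sigma-\rho\|^2\le C\|\sigma-\rho\|^3$. For small $\delta$ this forces
$\rho=\sigma$, and (a) is proved.

\section{Global convergence.}
We now remove the assumption that the iteration starts near $\sigma$. We
say that the data \emph{split} if some MaxLik state is a sum
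$\sigma_1+\sigma_2$ of nonzero positive operators with orthogonal supports,
such that each $\Pi_j$ annihilates $\sigma_1$ or $\sigma_2$. In that case
$R(u\sigma_1+\sigma_2)$, for $u>0$, acts as $1/u$ on the support of
$\sigma_1$ and as $1$ on that of $\sigma_2$. Up to normalization, $T_1$
therefore exchanges
\begin{equation}
u\sigma_1+\sigma_2\ \longleftrightarrow\ u^{-1}\sigma_1+\sigma_2 .
\end{equation}
The counterexample of Ref.~\cite{rhkl} is of this form. Complete data never
split, since a coherence between the two supports is invisible to every
$\Pi_j$. Appendix~\ref{app:cycle} proves the following converse.

\begin{theorem}\label{th:cycle}
Start $T_t$ at a full-rank state, in any dimension. Suppose that the even
and the odd iterates each converge to a state of nonzero likelihood. Then
either the whole sequence converges to a MaxLik state, or $t=1$ and the
data split.
\end{theorem}

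For a qubit no assumption on the orbit is needed.

\begin{theorem}\label{th:qubit}
Let $d=2$. From every full-rank state and for every $0<t\le1$, the
iteration converges to a MaxLik state, unless $t=1$ and all the $\Pi_j$ are
multiples of two orthogonal rank-one projectors.
\end{theorem}

By augmenting the data we may take $t=1$. We work up to scale and write
$T\rho=R\rho R$. The proof is a Schwarz--Pick argument: we show that $T$
does not increase the hyperbolic distance $D$ in the open Bloch ball,
\begin{equation}\label{cosh}
\cosh D(\tau,\rho)=\frac{\Tr[(\adj\tau)\rho]}{2\sqrt{\det\tau\det\rho}} .
\end{equation}
Here $\adj\tau=(\Tr\tau)\id-\tau$. Let $\vec S$ be the vector of Pauli
matrices. If $\rho=BB^\dag$ and $d\rho=BHB^\dag$ with
$H=h_0\id+\vec h\cdot\vec S$, the line element of $D$ is $|\vec h|$.

Introduce the states $w_j=B^\dag\Pi_jB/p_j$, with Bloch vectors
$\vec n_j$. Their mean $\bar w=\sum_jf_jw_j=B^\dag RB$ has Bloch vector
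$\vec m$, with $|\vec m|<1$. Relative to the factor $RB$ of $T\rho$, the
image of $H$ is
\begin{equation}
H'=H-\Big\{\bar w^{-1},\ \sum_jf_jw_j\Tr w_jH\Big\},
\end{equation}
where the braces denote the anticommutator. Changing $h_0$ only rescales
$\rho$, so we take $h_0=-\vec h\cdot\vec m$. The sum then equals
$\frac12(C\vec h)\cdot\vec S$, where $C$ is the covariance matrix of the
$\vec n_j$ with weights $f_j$. Since
$\bar w^{-1}=2(\id-\vec m\cdot\vec S)/(1-|\vec m|^2)$, we find
\begin{equation}
\vec h'=(1-2\Gamma)\vec h,\qquad\Gamma=C/(1-|\vec m|^2).
\end{equation}
We have $\Gamma\ge0$ and $\Tr\Gamma\le1$, so $|\vec h'|\le|\vec h|$, as
claimed.

Let $\sigma$ be a MaxLik state and put
$V(\rho)=\Tr[(\adj\sigma)\rho]/\sqrt{\det\rho}$. Insert Eq.~(\ref{cosh}) in
$D(T\tau,T\rho)\le D(\tau,\rho)$, multiply by $\sqrt{\det T\tau}$, and let
$\tau\to\sigma$. The result is
\begin{equation}\label{julia}
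V(T\rho)\le\det R(\sigma)\;V(\rho)\le V(\rho).
\end{equation}
If $R(\sigma)\ne\id$, then $\sigma$ is pure and $\det R(\sigma)=\mu<1$.
The infidelity $1-\Tr\sigma\rho$ is at least $\det\rho$, and hence at most
$V(\rho)^2$. We obtain convergence, with the explicit bound
\begin{equation}
1-\Tr\sigma\rho^{(k)}\le V(\rho^{(0)})^2\mu^{2k}.
\end{equation}

Now let $R(\sigma)=\id$. If $\Gamma$ had the eigenvalue $1$ at some state,
the $\vec n_j$ would be unit vectors on a common affine line. The $\Pi_j$
would be multiples of two rank-one projectors, and $R(\sigma)=\id$ would
make these orthogonal. This is the excluded case. Thus
$|\vec h'|=|\vec h|$ only if $\Gamma\vec h=0$, that is, only if $dp_j/p_j$
is independent of $j$.

Since $V$ is bounded along the orbit, the only possible pure accumulation
point is $\sigma$. We are done unless there is a full-rank accumulation
point $\tau$. The sequences $V(\rho^{(k)})$ and
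$D(\rho^{(k)},\rho^{(k+1)})$ are non-increasing, so both quantities are
constant along the orbit $\tau_n=T^n\tau$. Hence $T$ preserves the length
of the geodesic from $\tau_n$ to $\tau_{n+1}$. The ratios of the $p_j$ are
constant on it, and $R(\tau_{n+1})\propto R(\tau_n)$.

It follows that $\tau_n\propto R(\tau)^n\tau R(\tau)^n$. If $\kappa$ is the
ratio of the eigenvalues of $R(\tau)$, then
$V(\tau_n)=\alpha\kappa^n+\beta+\gamma\kappa^{-n}$, with
$\alpha,\gamma\ge0$ not both zero. Constancy forces $\kappa=1$. So $\tau$
is a MaxLik state and a fixed point, and $D(\tau,\rho^{(k)})$ decreases to
zero. This proves Theorem~\ref{th:qubit}.

In higher dimensions we treat the covariant measurement, which is realized
by measuring each copy in a Haar-random basis. For the true state $\omega$,
its outcome is a unit vector $\ket v$ with density $d\bra v\omega\ket v$
relative to the uniform probability measure.

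\begin{theorem}\label{th:haar}
Apply the undiluted algorithm, started at $\id/d$, to $N$ independent
outcomes of the covariant measurement. For every $d$ and $\omega$, almost
surely and for all $k\ge1$,
\begin{equation}\label{logd}
\limsup_{N\to\infty}\big[\max L-L(\rho^{(k)})\big]\le\frac{\log d}{2k}.
\end{equation}
If $\omega$ has full rank, then almost surely, for all sufficiently large
$N$, no step decreases the likelihood and the iterates converge linearly to
the MaxLik state.
\end{theorem}

We use a theorem of Berck \cite{berck}: if
$\mathcal K\subset\mathbb R^d$ is an origin-symmetric convex body and
$0<p<1$, then $u\mapsto(\int_{\mathcal K}|u\cdot x|^pdx)^{1/p}$ is a norm.
Dividing the integral by the volume and letting $p\to0$, we see that the
geometric mean of $|u\cdot x|$ over $\mathcal K$ is convex in $u$.

First consider infinite data, with
$L_\infty(\rho)=\mathbb E\log\bra v\rho\ket v$. Its unique maximizer is
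$\omega$. Work in an eigenbasis of $\omega$, with eigenvalues $\omega_a$.
By phase invariance, a diagonal $\rho>0$ has a diagonal $R(\rho)$, with
entries $R_a$. All iterates are therefore diagonal. The key fact is that
\begin{equation}
\Phi(u)=\exp\big[\tfrac12L_\infty(\operatorname{diag}(u_1^2,\dots,u_d^2))\big]
\end{equation}
is a convex function of $u\in\mathbb R^d$.

To see this, write $|v_a|^2=g_a/\sum_bg_b$, where $g\in\mathbb R_+^d$ has
density $(\sum_a\omega_ag_a)e^{-\sum_ag_a}$. Let $\xi_a=\sqrt{2g_a}\,z_a$
with independent standard normal $z_a$. Given $g$, the variable
$u\cdot\xi$ is normal with variance $2\sum_au_a^2g_a$. Hence
$\log\Phi(u)=\mathbb E\log|u\cdot\xi|+\text{const}$. The densities $e^{-g}$
and $ge^{-g}$ of $g_a$ give $\xi_a$ the densities $\frac12e^{-|x|}$ and
$\frac14(1+|x|)e^{-|x|}$. The density of $\xi$ is thus proportional to
\[
\Big(1+\sum_a\omega_a|x_a|\Big)e^{-|x|_1},\qquad|x|_1=\sum_a|x_a| .
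\]
Up to a constant, only the direction $\theta=\xi/|\xi|_1$ matters. Radial
integration gives it the weight $1+d\sum_a\omega_a|\theta_a|$. The
direction of a uniform point of
\[
\mathcal K=\Big\{x:\ |x|_1\le\Big[\sum_a(1+d\omega_a)|x_a|\Big]^{1/(d+1)}\Big\}
\]
has the same weight. (This is Ball's body \cite{ball} for the density.)
The part of $\mathcal K$ in the positive orthant is convex, since there a
linear function is bounded by a concave one. Also
$|x|_1^{d+1}/\sum_a(1+d\omega_a)|x_a|$ is non-decreasing in each $|x_a|$,
because $1\le1+d\omega_a\le d+1$. Hence $\mathcal K$ is convex, and Berck's
theorem shows that $\Phi$ is convex.

Now $\Phi$ is homogeneous of degree one and $\partial_a\Phi=\Phi R_au_a$.
One iteration replaces $u_a$ by $u_a'=R_au_a/\sqrt Z$, where
$Z=\Tr R\rho R$. As in the generalized power method \cite{journee,qin},
convexity gives $\Phi(u')\ge u'\cdot\nabla\Phi(u)=\Phi(u)\sqrt Z$. In terms
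of $\Delta_k=L_\infty(\omega)-L_\infty(\rho^{(k)})$,
\begin{equation}\label{gain}
\Delta_k-\Delta_{k+1}\ge\log Z_k\ge0 .
\end{equation}
Here $Z_k=1+\Tr[(R-\id)^2\rho^{(k)}]$ equals $1$ only if
$\rho^{(k)}=\omega$.

The next step follows Cover's classical argument \cite{cover}. The entry
$R_a$ is the mean of $\bra v\omega\ket v/\bra v\rho\ket v$ under the
density $d|v_a|^2$. Jensen's inequality gives
$\sum_a\omega_a\log R_a\ge\Delta_k$ at $\rho^{(k)}$. With Eq.~(\ref{gain}),
\[
\sum_a\omega_a\log\frac{\rho_{aa}^{(k+1)}}{\rho_{aa}^{(k)}}
\ge2\Delta_k-\log Z_k\ge2\Delta_{k+1}.
\]
Summing over the first $k$ steps yields $2k\Delta_k\le\log d$.

Return to finite data. By the uniform law of large numbers, almost surely
$L$ and its first two derivatives converge to those of $L_\infty$,
uniformly on compact sets of positive definite matrices. Each iterate thus
tends to its infinite-data counterpart. For $0<\eta<1$ we have
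$L(\rho)\le L((1-\eta)\rho+\eta\id/d)-\log(1-\eta)$, whence
$\limsup\max L\le L_\infty(\omega)$. This proves Eq.~(\ref{logd}).

Finally let $\omega>0$. The derivation of Eq.~(\ref{hess}) applies to
$L_\infty$, with integrals in place of sums. By uniform convergence,
Eq.~(\ref{ascent}) then holds for all large $N$ on a fixed closed ball $U$
of full-rank states around $\omega$. Choose $\delta$ so that
$L_\infty<L_\infty(\omega)-\delta$ on the boundary of $U$. By concavity,
for large $N$ the set $L>L_\infty(\omega)-\delta$ lies in $U$. It is
invariant, and an orbit in it accumulates only at full-rank fixed points,
that is, at the MaxLik state. Let $k$ be the first index with
$\Delta_k<\delta$. The infinite-data likelihood increases strictly up to
step $k$. For large $N$ the same is true of $L$, and $\rho^{(k)}$ lies in
the invariant set. The data are then complete, and Theorem~\ref{th:local}
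gives the linear rate $1-2\lmin$.

\section{Examples}
First, take the counterexample of Ref.~\cite{rhkl}, a qubit measured in a
single basis. Convergence for every finite $\epsilon$ was observed there
numerically. Theorem~\ref{th:qubit} proves it, and shows that a single
count in any other basis also removes the cycle.

Second, consider homodyne tomography with a photon-number cutoff. The
truncated quadrature projectors span the Hermitian matrices and depend
analytically on the quadrature and the phase. If the phases are drawn from
a density, any $N\ge d^2$ samples are almost surely complete, so
Theorem~\ref{th:local} applies and the data do not split.

Third, the rate has a universal limit. The Gill--Massar inequality
\cite{gm} says that, for any measurement on a full-rank state in dimension
$r$, the $r^2-1$ eigenvalues of the classical Fisher information relative
to the quantum one sum to at most $r-1$. Applied on the support of $\sigma$
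for $r\ge2$, it gives $\lmin\le1/(r+1)$. Therefore
\begin{equation}
q(t)\ge\frac{r-1}{r+1}
\end{equation}
for all complete data and all dilutions. In particular, overshoot requires
$\lmax>r/(r+1)$.

Fourth, fix a complete measurement with finitely many outcomes, all of
positive probability in the true state $\omega$. Then the probability of
overshoot tends to zero as $N\to\infty$. Indeed, strong concavity and the
central limit theorem show that $\sigma-\omega$ and $R(\sigma)-\id$ are
$O(N^{-1/2})$ in probability. If $\omega>0$, then $r=d$ with probability
tending to one.

If $\omega$ is singular, the smallest eigenvalue $s$ of $\sigma$ is
$O(N^{-1/2})$. When $s=0$ we have $\mu=1-O(N^{-1/2})$. When $s>0$, take its
eigenvector $\ket v$ and $X=(\ketbra vv-s\id)A$. Then $\|X\|^2=s(1-s)$ and
$Q(X)=O(s^2)$, so $\lmin=O(N^{-1/2})$. In both cases the right side of
(\ref{crit}) tends to $1$. The left side stays bounded away from $1$,
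because the best constant in Eq.~(\ref{hess}) is continuous in $f$ and
$\sigma^{1/2}$ and is less than $1$ for the exact data. The same estimate
shows that $1-q(t)=O(N^{-1/2})$: for a rank-deficient state, the final
convergence becomes arbitrarily slow as data accumulate.

In summary, on complete data the $R\rho R$ algorithm needs no dilution near
the maximum, and dilution can improve its rate only if $3\le r<d$. The
known oscillation is caused by split data. Our global convergence theorems
cover qubits and the covariant measurement. We do not claim global
convergence for arbitrary data with $d\ge3$, and Theorem~\ref{th:haar}
gives no explicit bound on the sample size.

\appendix

\section{Complete data with overshoot}\label{app:over}
Let $r\ge3$. We first work in dimension $r+1$, with basis
$\ket0,\dots,\ket r$ and $\sigma=\frac1r\sum_{a\ge1}\ketbra aa$. Put
$\ket\pm=(\ket1\pm\ket0)/\sqrt2$ and $P_0=\ketbra00$. Choose a measurement
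$\{\tilde E_j\}$ consisting of two families.
\begin{itemize}
\item Real rank-one operators on the span of $\ket0$ and $\ket1$, none
proportional to $P_0$. They span the real symmetric matrices there and sum
to $\ketbra++ +\frac12\ketbra--$.
\item Nonzero positive operators on the orthogonal complement of $\ket+$.
They span the Hermitian matrices there and sum to
$\id-\ketbra++ -\frac12\ketbra--$.
\end{itemize}
Each family is obtained from a generic spanning family by a congruence. All
the numbers $f_j=\Tr\tilde E_j\sigma$ are positive.

For small $e>0$ let $R_e=\id-eP_0$, and take the outcomes
$\Pi_j=R_e^{1/2}\tilde E_jR_e^{1/2}$ with frequencies $f_j$. The
measurement is completed by an outcome $eP_0$ that did not occur. Then
$R(\sigma)=R_e$, so $\sigma$ is a MaxLik state and $\mu=1-e$. If $\tilde F$
is the form $F$ at $e=0$, we have
\begin{equation}
Q(X)=\tilde F(R_e^{1/2}X)+\tfrac e2\|P_0X\|^2 .
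\end{equation}

The null space of $\tilde F$ corresponds to the matrices invisible to both
families. These are
\[
H=\ketbra+w+\ketbra w+ +i\gamma(\ketbra01-\ketbra10),
\]
with $\gamma$ real and $w$ in the span of $\ket2,\dots,\ket r$. For them,
Eq.~(\ref{bures}) gives
\[
\|X\|^2=\tfrac{3r}4|w|^2+r\gamma^2,\quad
\|P_0X\|^2=\tfrac r2|w|^2+r\gamma^2 .
\]
The smallest value of $\|P_0X\|^2/\|X\|^2$ is $2/3$. First-order
perturbation theory therefore gives $\lmin=e/3+O(e^2)$.

Next take $X=(\sqrt2\ketbra+1-\id/r)A\in\mathcal H$. For every $j$, the
matrix $\tilde E_j^{1/2}X$ is a real multiple of $\tilde E_j^{1/2}A$. Hence
$\tilde F(X)=\|X\|^2=(2r-1)/r^2$, while $\|P_0X\|^2=1/r$. The trial vector
$R_e^{-1/2}X$ gives
\begin{equation}
2\lmax-1\ge1-\frac{er}{2r-1}-O(e^2).
\end{equation}
Since $r/(2r-1)<2/3$ for $r\ge3$, the criterion (\ref{crit}) holds for
small $e$. Fix such an $e$.

Now embed this space in dimension $d>r$. The new directions of $\mathcal H$
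are eigenvectors of $Q$ with eigenvalue $\frac12$, so they do not affect
(\ref{crit}). Multiply the old operators and frequencies by $1-\eta$. Add
outcomes $\eta\Omega_l$ with frequencies $\eta\Tr\Omega_l\sigma$, where the
$\Omega_l>0$ form a complete measurement. The data are now complete and
their MaxLik state is $\sigma$. By continuity, (\ref{crit}) persists for
small $\eta$. As $\mu<1$, both the rank of the MaxLik state and
(\ref{crit}) survive small changes of the frequencies, which may therefore
be taken rational.

\section{Two-cycles}\label{app:cycle}
Here we prove Theorem~\ref{th:cycle}. Augmented data with $t<1$ cannot
split, so it suffices to treat $t=1$. Let $\rho_1,\rho_2$ be the two
limits, and put $R_i=R(\rho_i)$ and $Z_i=\Tr R_i\rho_iR_i$. Number them so
that $Z_2\le Z_1$. After dropping one iterate if necessary, $\rho_1$ is the
limit of the even iterates.

We first extract a stability condition, by the argument used in Perron's
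theorem on linear recurrences. We have
$\rho^{(2k+2)}=J_k\rho^{(2k)}J_k^\dag$, with invertible matrices
$J_k\to J=R_2R_1/\sqrt{Z_1Z_2}$. Since $\rho^{(0)}>0$, the products
$J_k\cdots J_0$ are bounded. The matrix $J$ is diagonalizable with positive
eigenvalues. Suppose the largest one, $\nu$, exceeds $1$.

In coordinates that diagonalize $J$, let $\chi(v)=|v_+|^2-|v_-|^2$, where
$v_+$ is the component belonging to $\nu$ and $v_-$ is the rest. Choose
$\theta\in(1,\nu^2)$ above the squares of the other eigenvalues. The form
$\chi(Jv)-\theta\chi(v)$ is positive definite, so
$\chi(J_kv)\ge\theta\chi(v)$ for all $v$ and all $k\ge k_0$. By
invertibility, some vector has $\chi>0$ after $k_0$ steps. It then grows
without bound, a contradiction. Hence the eigenvalues of $R_2R_1$ are at
most $\sqrt{Z_1Z_2}\le Z_1$.

Write $R=R_1$ and $R'=R(R\rho_1R)=R_2/Z_1$. We have shown that
\begin{equation}\label{stab}
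R'\le R^{-1}.
\end{equation}
Put $D_j=[f_j\Pi_j/p_j(\rho_1)]^{1/2}$ and
$c_j=p_j(\rho_1)/p_j(R\rho_1R)$. Then $R=\sum_jD_j^2$ and
$R'=\sum_jc_jD_j^2$. Let $A_n=R^{-n}\rho_1^{1/2}$. We claim that
\begin{equation}\label{chain}
\|D_jA_n\|^2=f_jc_j^n,\qquad D_jA_{n+2}=c_jD_jA_n
\end{equation}
for all $j$ and all $n\ge-1$.

The first identity holds for $n=-1$ and $n=0$ by definition. Suppose it
holds for $n-1$ and $n$. Then
\[
\ip{A_{n-1}}{R'A_{n-1}}=\sum_jf_jc_j^n=\ip{A_{n-1}}{R^{-1}A_{n-1}} .
\]
By Eq.~(\ref{stab}), this implies $R'A_{n-1}=A_n$. Expanding the square, we
now find
\begin{align*}
&\sum_j\|D_j(A_{n+1}-c_jA_{n-1})\|^2\\
&\quad=\ip{A_{n+1}}{RA_{n+1}}-2\ip{A_{n+1}}{A_n}+\sum_jf_jc_j^{n+1}\\
&\quad=\ip{A_n}{(R'-R^{-1})A_n}\le0 .
\end{align*}
This gives the second identity for $n-1$, and with it the first for $n+1$.
The claim follows by induction.

Let $P_y$ be the spectral projector of $R$ for the eigenvalue $y$. It is a
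polynomial in $R^{-1}$, so Eq.~(\ref{chain}) gives
$(y^{-2}-c_j)D_jP_y\rho_1^{1/2}=0$. Thus $\Pi_j$ annihilates
$P_y\rho_1^{1/2}$ unless $y=c_j^{-1/2}$. Define
\begin{equation}\label{sigma}
\sigma=\sum_yy\,P_y\rho_1P_y .
\end{equation}
Its trace is $\Tr R\rho_1=1$, and $p_j(\sigma)=c_j^{-1/2}p_j(\rho_1)$. Hence
$R(\sigma)=\sum_jc_j^{1/2}D_j^2$. If $R(\sigma)v=zv$ with $v\ne0$, the
Cauchy--Schwarz inequality and Eq.~(\ref{stab}) give
\begin{align*}
z\ip v{R^{-1}v}&=\sum_j\ip{c_j^{1/2}D_jv}{D_jR^{-1}v}\\
&\le\ip v{R'v}^{1/2}\ip v{R^{-1}v}^{1/2}\le\ip v{R^{-1}v}.
\end{align*}
So $R(\sigma)\le\id$, and $\sigma$ is a MaxLik state.

If Eq.~(\ref{sigma}) has only one nonzero term, then $\rho_1=\sigma$, and
consequently $\rho_2=\sigma$. Otherwise take one nonzero term as $\sigma_1$
and the sum of the others as $\sigma_2$. Every $\Pi_j$ annihilates one of
the two, and the data split.

\end{document}
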